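# Sharp Bounds on Embedding-Bias in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a conditioning variable $Z$ by an embedding $\psi(Z)$ can create dependence between variables $X$ and $Y$ that are independent given $Z$. Thams and Lundborg (2026) bound the resulting residual correlation of two summaries by the geometric mean of their partial $R^2$ values. We show that the same two values also restrict the dependence between all other features of $X$ and $Y$. For any finite set of features, we give an explicit one-parameter family of inequalities, with the earlier bound as one endpoint. The family is complete: it describes exactly the sensitivity parameters compatible with the residual covariance matrix, both under the null hypothesis and under alternatives of bounded strength. For Gaussian residuals, and in the limit for long sequences of independent token pairs, even the full law of the embedded data yields no further restriction. We obtain a formula for the least insufficiency that explains the residual covariances. It can be close to one when the earlier bound gives zero. The corresponding test is valid under the same tolerance as the existing robust test. For Gaussian residuals, it detects every alternative that any valid embedded test can detect.

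## 1 Introduction

When $Z$ is a text or an image, the hypothesis $H_0\colon X\perp\!\!\!\perp Y\mid Z$ is usually examined by adjusting for an embedding $\psi(Z)$. Whatever the embedding drops may then confound $X$ and $Y$. For real-valued summaries $f$ of $X$ and $g$ of $Y$, Thams and Lundborg (2026, Theorem 2.3) prove that

$$
\Big|\rho_\psi-\sqrt{(1-R_f^2)(1-R_g^2)}\,\rho_{\rm id}\Big|\le|\lambda|\sqrt{R_f^2R_g^2}. \tag{1}
$$

Here $\rho_\psi$ and $\rho_{\rm id}$ are the absolute residual correlations given $\psi(Z)$ and given $Z$. The partial $R^2$ values $R_f^2$ and $R_g^2$ measure the predictive accuracy lost by embedding, and $\lambda$ is the correlation of the two discarded parts. Their robust test compares $\rho_\psi$ with a declared tolerance $B$ for the *insufficiency* $\sqrt{R_f^2R_g^2}$.

The signed version of (1) is an identity. Since $\lambda$ is unknown, the restriction it places on the remaining parameters is $|\lambda|\le1$. This admits values that the embedded data rule out.

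**Example 1.1.** Let $X$ and $Y$ be ratings on the scale $\{1,2,3,4\}$, used as their own summaries. Given $\psi(Z)$, let $X$ be uniform. With probability $\tau<1$, let $Y=\varpi(X)$ for the permutation $\varpi$ with values $(2,4,1,3)$, and otherwise let $Y$ be an independent uniform rating. Then $\rho_\psi=0$, so (1) is compatible with $H_0$ at every tolerance. Our bound shows that $H_0$ forces $\sqrt{R_f^2R_g^2}\ge\tau^2$.

The extra restriction arises because $H_0$ concerns all transformations of $X$ and $Y$. We use such transformations as auxiliary features, and we assume nothing about their partial $R^2$ values.

The paper makes three contributions. In Section 2, we determine all values of $(R_f^2,R_g^2,\rho_{\rm id},\lambda)$ compatible with the residual covariance matrix of the features. In Section 3, we prove sharpness given the entire law of the embedded data in a Gaussian and in a discrete model. In Section 4, we derive a test and identify a setting in which its detection boundary is optimal.

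### 1.1 Related work

**Embedded tests and sensitivity analysis.** Simnacher et al. (2026) establish validity for sufficient embeddings. The closest work is Thams and Lundborg (2026), whose framework we adopt. It builds on the covariance test of Shah and Peters (2020) and on the omitted variable bounds of Cinelli and Hazlett (2020) and Chernozhukov et al. (2022). Knaeble et al. (2021) study the weakest latent variable that explains the association of two binary variables. Zheng et al. (2022) and Kang et al. (2023) use residual covariances of several outcomes or treatments under a factor model for the confounding. We place no such structure on the discarded information.

**Factor analysis and data processing.** Under $H_0$, the second endpoint of our family is the classical bound of a communality by a squared multiple correlation (see Guttman, 1956). Spectral data processing inequalities are given by Kang and Ulukus (2011) and Calmon et al. (2017). Splitting a covariance matrix into common and unique parts is the Frisch problem, whose trace versions are semidefinite programs (Shapiro, 1982; Ning et al., 2015). The Gaussian two-block model appears in Bach and Jordan (2005). We describe explicitly the projection of the two-block problem onto two target coordinates, and we allow the unique parts to be correlated.

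**Covariance intersection.** Bounding a matrix by weighted harmonic means of two of its upper bounds is the covariance intersection technique of Julier and Uhlmann (1997). Its optimality for fusing two estimates is shown by Reinhardt et al. (2015). Under $H_0$, our inequalities follow by applying this technique to a covariance matrix and its reflection. Our main work lies in finding the form they take under alternatives and in proving the converses.

### 1.2 Notation

Put $V:=\psi(Z)$. For square-integrable functions $f$ of $(X,V)$ and $g$ of $(Y,V)$, let

$$
\sigma_\psi^2(f):=\mathbb E[\operatorname{Var}(f\mid V)],\qquad
\rho^\pm_\psi:=\frac{\mathbb E[\operatorname{Cov}(f,g\mid V)]}{\sigma_\psi(f)\sigma_\psi(g)},\qquad
R_f^2:=1-\frac{\sigma^2_{\rm id}(f)}{\sigma^2_\psi(f)},
$$

and $\rho_\psi:=|\rho^\pm_\psi|$. The subscript $\rm id$ means conditioning on $Z$. The discarded part of $f$ is $\mathbb E[f\mid Z]-\mathbb E[f\mid V]$. A correlation involving a degenerate variable is zero.

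For classes $\mathcal F,\mathcal G$, we write $\rho_{\rm id}(\mathcal F,\mathcal G)$ for the supremum of $\rho_{\rm id}$ over pairs from these classes. The supremum over all square-integrable functions of $(X,Z)$ and of $(Y,Z)$ is $\bar\rho_{\rm id}$. It vanishes exactly under $H_0$.

The symbol $\preceq$ denotes the positive semidefinite order. For a symmetric matrix $A$ with $2\times2$ blocks,

$$
A^{[\theta]}:=\begin{pmatrix}A_{11}&\theta A_{12}\\ \theta A_{21}&A_{22}\end{pmatrix},\qquad \theta\in[-1,1].
$$

Finally, $k_\theta(t):=(1-t^2)/(1-\theta^2t^2)$ for $|t|<1$. Appendix A contains the proofs.

## 2 Bounding the bias with auxiliary features

### 2.1 Definitions

Let $F=(f_1,\dots,f_p)$ and $G=(g_1,\dots,g_q)$ be square-integrable functions of $(X,V)$ and of $(Y,V)$, with linear spans $\mathcal F$ and $\mathcal G$. The summaries are $f:=f_1$ and $g:=g_1$, scaled so that $\sigma_\psi(f)=\sigma_\psi(g)=1$. The other features may be nonlinear transformations of the summaries or, for texts, coordinates of their embeddings. With $W:=(F,G)$, put

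$$
\Sigma:=\mathbb E[\operatorname{Cov}(W\mid V)],\qquad \Gamma:=\mathbb E[\operatorname{Cov}(W\mid Z)].
$$

We assume throughout that $\Sigma$ is positive definite. It is determined by the law of the embedded data $(X,Y,V)$.

Let $L$ be the coordinate selection matrix with $L^\top W=(f,g)^\top$. The sensitivity parameters are collected in

$$
M:=L^\top\Gamma L,\qquad M_{11}=1-R_f^2,\quad M_{22}=1-R_g^2,\quad M_{12}=\sqrt{M_{11}M_{22}}\,\rho^\pm_{\rm id}.
$$

The discarded parts have covariance matrix $L^\top\Sigma L-M$, so $M$ also determines $\lambda$.

**Definition 2.1** (Admissible region). For $r\in[0,1)$, let $\mathcal C_r$ be the cone of positive semidefinite block matrices $A$ such that $2|u^\top A_{12}v|\le r(u^\top A_{11}u+v^\top A_{22}v)$ for all $u,v$. For any positive definite $\Sigma$, let

$$
H_\theta:=L^\top\big((\Sigma^{-1})^{[\theta]}\big)^{-1}L,
$$

$$
\mathcal K_r(\Sigma):=\big\{N\in\mathbb R^{2\times2}:\ N\in\mathcal C_r,\ \ k_\theta(r)N^{[\theta]}\preceq H_\theta\ \text{ for all }\theta\in[0,1]\big\}.
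$$

By rescaling $u$ and $v$, one sees that $\Gamma\in\mathcal C_r$ if and only if $\rho_{\rm id}(\mathcal F,\mathcal G)\le r$.

The matrix $H_\theta$ can be read off a canonical correlation analysis of the residuals of $F$ and $G$ given $V$. Let $\tau_j$ be the canonical correlations. Let $x_j$ and $y_j$ be the correlations of the residuals of $f$ and $g$ with the $j$th canonical variate on their own side. Then

$$
H_\theta=\begin{pmatrix}1-a_\theta&c_\theta\\ c_\theta&1-b_\theta\end{pmatrix},\qquad
\begin{aligned}
a_\theta&:=\textstyle\sum_j\{1-k_\theta(\tau_j)\}x_j^2,\\
b_\theta&:=\textstyle\sum_j\{1-k_\theta(\tau_j)\}y_j^2,\\
c_\theta&:=\theta\textstyle\sum_jk_\theta(\tau_j)\tau_jx_jy_j.
\end{aligned}\tag{2}
$$

### 2.2 The complete family of inequalities

**Theorem 2.2** (Sharp bias bound). *Let $r\in[0,1)$.*

*(i) If $\rho_{\rm id}(\mathcal F,\mathcal G)\le r$, then $M\in\mathcal K_r(\Sigma)$. That is, $\rho_{\rm id}\le r$ and, for every $\theta\in[0,1]$, with $k:=k_\theta(r)$,*

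$$
\Big|c_\theta-\theta k\sqrt{(1-R_f^2)(1-R_g^2)}\,\rho^\pm_{\rm id}\Big|
\le\sqrt{\big\{1-a_\theta-k(1-R_f^2)\big\}\big\{1-b_\theta-k(1-R_g^2)\big\}},\tag{3}
$$

*where both expressions in braces are nonnegative.*

*(ii) Conversely, for every $\Sigma$ and every $N\in\mathcal K_r(\Sigma)$, there are a distribution, an embedding and features with residual covariance $\Sigma$ for which $M=N$ and $\bar\rho_{\rm id}\le r$. If $r=0$, this distribution satisfies $H_0$.*

At $\theta=1$ we have $k=1$, $a_1=b_1=0$ and $c_1=\rho^\pm_\psi$. This member does not involve $r$. It states that the covariance matrix of the discarded parts is positive semidefinite, which is the signed form of (1) with $|\lambda|\le1$. At $\theta=0$ and $r=0$, we get $R_f^2\ge a_0$ and $R_g^2\ge b_0$. These are the communality bounds, since $a_0$ is the squared multiple correlation of the residual of $f$ with the residuals of $G$.

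By (ii), every valid restriction on the sensitivity parameters in terms of $\Sigma$ and $r$ follows from (i). In particular, adding features can only shrink the region.

### 2.3 The least insufficiency under the null hypothesis

Under $H_0$ we may take $r=0$ for any choice of features. Define

$$
\rho^*_\psi:=\max_{\theta\in[-1,1]}\Psi(\theta),\qquad \Psi(\theta):=c_\theta+\sqrt{a_\theta b_\theta}.\tag{4}
$$

**Corollary 2.3** (Least insufficiency). *The function $\Psi$ is concave, and the following hold.*

*(i) Under $H_0$,*
$$
\max\big\{\rho_\psi,\sqrt{a_0b_0}\big\}\le\rho^*_\psi\le\sqrt{R_f^2R_g^2},
$$
*and $|\lambda|\le\rho_\psi/\rho^*_\psi$ if $\rho^*_\psi>0$.*

*(ii) For every $\Sigma$, some distribution satisfying $H_0$ has $\sqrt{R_f^2R_g^2}=\rho^*_\psi$.*

*(iii) Choose the sign of $g$ so that $\rho^\pm_\psi\ge0$. Then $\rho^*_\psi>\rho_\psi$ if and only if*
$$
\sum_j\frac{\tau_j(1+\tau_j^2)}{1-\tau_j^2}x_jy_j<2\Big(\sum_j\frac{\tau_j^2x_j^2}{1-\tau_j^2}\Big)^{1/2}\Big(\sum_j\frac{\tau_j^2y_j^2}{1-\tau_j^2}\Big)^{1/2}.
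$$

Under the condition in (iii), the covariances exclude the worst case $|\lambda|=1$ at which the existing robust test is calibrated.

**Example 2.4** (Equal canonical correlations). Let $p=q$, let all $\tau_j$ equal $\tau>0$, and write $\rho^\pm_\psi=\tau s$ with $s\ge0$. With $u=\theta\tau$,
$$
1-\Psi(\theta)=(1-\tau^2)\frac{1-su}{1-u^2}.
$$
If $s\le2\tau/(1+\tau^2)$, the unique minimizer solves $s=2u/(1+u^2)$, and

$$
\rho^*_\psi=1-\tfrac12(1-\tau^2)\big(1+\sqrt{1-s^2}\big).\tag{5}
$$

Example 1.1 has this form when the features span the centred functions of each rating. There $s=\operatorname{Corr}(X,\varpi(X))=0$, so $\rho^*_\psi=\tau^2$. If instead $\varpi$ has values $(2,1,4,3)$ and $\tau=0.6$, then $s=0.6$. Both known bounds then give $0.36$, whereas $\rho^*_\psi=0.424$.

Two standard Gaussian vectors in $\mathbb R^2$ whose cross-covariance is $\tau$ times a rotation realize every $s\in[0,1]$. The maximizer in (4) then ranges over all of $[0,1]$, so no interval of values of $\theta$ can be removed from Theorem 2.2.

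## 3 Sharpness given the law of the embedded data

The law of $(X,Y,V)$ could contain information beyond $\Sigma$. Fix this law. A *completion* is a distribution of $(X,Y,Z)$, together with a map $\psi$, under which $(X,Y,\psi(Z))$ has the fixed law. The identified set $\mathcal I_r$ consists of the matrices $M$ of all completions with $\bar\rho_{\rm id}\le r$.

### 3.1 Gaussian data

The bound can be applied separately at each value of the embedding.

**Theorem 3.1** (Local bound). *Suppose that $\Sigma(V):=\operatorname{Cov}(W\mid V)$ is almost surely positive definite. For $r\in[0,1)$,*

$$
\mathcal I_r\subseteq\big\{\mathbb E[N(V)]:\ N\text{ measurable},\ N(V)\in\mathcal K_r(\Sigma(V))\text{ a.s.}\big\}\subseteq\mathcal K_r(\Sigma).
$$

*If $W=(X,Y)$ is Gaussian given $V$, the first inclusion is an equality. If in addition $\Sigma(V)$ is constant, then $\mathcal I_r=\mathcal K_r(\Sigma)$.*

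In the last case we say that the data have *Gaussian residuals*. The law of $V$ and the regression of $W$ on $V$ remain arbitrary.

### 3.2 Sequences of tokens

Discrete data cannot be split into a Gaussian signal and Gaussian noise. The same region nevertheless appears for long sequences.

Let $\pi$ be a strictly positive distribution on a product $\mathcal A\times\mathcal B$ of finite alphabets, each with at least two letters. Let $X=(X^1,\dots,X^m)$ and $Y=(Y^1,\dots,Y^m)$, where the pairs $(X^i,Y^i)$ are independent with law $\pi$. We take $V$ constant, so that $\pi$ describes the data at one value of the embedding. Let $F_0$ and $G_0$ be bases of the centred functions on $\mathcal A$ and on $\mathcal B$, with first elements of unit variance, and put

$$
F:=m^{-1/2}\sum_{i=1}^mF_0(X^i),\qquad G:=m^{-1/2}\sum_{i=1}^mG_0(Y^i).
$$

Thus the features encode the token counts, and the summaries are arbitrary nonconstant additive scores. The matrix $\Sigma$ does not depend on $m$, and it is positive definite because $\pi>0$.

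**Theorem 3.2** (Sharpness for long sequences). *For every $r\in[0,1)$, the identified set $\mathcal I_r$ converges to $\mathcal K_r(\Sigma)$ in Hausdorff distance as $m\to\infty$. In particular, the infimum of $\sqrt{R_f^2R_g^2}$ over all $Z$ with $X\perp\!\!\!\perp Y\mid Z$ converges to $\rho^*_\psi$.*

The completions in the proof reproduce the law of $(X,Y)$ exactly, and for $r=0$ they satisfy $H_0$ exactly.

## 4 Testing with the sharp bound

### 4.1 Testing under a tolerance

We observe $n$ independent copies of $(X,Y,V)$. Let $\varepsilon_i:=W_i-\mathbb E[W_i\mid V_i]$, and let $\hat\varepsilon_i$ be the corresponding residual from regressions cross-fitted with a fixed number of folds. We require Assumption 3.1 of Thams and Lundborg (2026) for each feature.

**Assumption 4.1.** $\mathbb E\|\varepsilon_1\|^4<\infty$ and $n^{-1}\sum_i\|\hat\varepsilon_i-\varepsilon_i\|^2=o_P(n^{-1/2})$.

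Write $\rho^*(\cdot)$ for (4) as a function of a positive definite matrix, including the scaling of the summaries. It is continuously differentiable wherever it is positive (Appendix A.5). Put $\hat\Sigma:=n^{-1}\sum_i\hat\varepsilon_i\hat\varepsilon_i^\top$. Let $v^2$ be the variance of $\varepsilon_1^\top\nabla\rho^*(\Sigma)\varepsilon_1$, and let $\hat v^2$ be the sample variance of the $\hat\varepsilon_i^\top\nabla\rho^*(\hat\Sigma)\hat\varepsilon_i$.

For a tolerance $B>0$ and a level $\alpha\in(0,1/2)$, we reject when

$$
\rho^*(\hat\Sigma)>B+z_{1-\alpha}\,\hat v/\sqrt n,\tag{6}
$$

where $z_{1-\alpha}$ is the standard normal quantile. We do not reject if $\hat\Sigma$ is singular or $\rho^*(\hat\Sigma)=0$.

**Proposition 4.2** (Validity and detection boundary).

*(i) Suppose that Assumption 4.1 holds, and that $v>0$ if $\rho^*_\psi=B$. The rejection probability of (6) tends to $0$, $\alpha$ or $1$ according as $\rho^*_\psi<B$, $\rho^*_\psi=B$ or $\rho^*_\psi>B$. In particular, the test has pointwise asymptotic level $\alpha$ under $H_0$ with $\sqrt{R_f^2R_g^2}\le B$.*

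*(ii) Suppose that the data have Gaussian residuals and $\rho^*_\psi\le B$. Consider any test based on the embedded data that has level $\alpha$ whenever $H_0$ holds and $\sqrt{R_f^2R_g^2}\le B$. Its power is at most $\alpha$. The same holds for pointwise asymptotic level and limiting power.*

The robust test of Thams and Lundborg (2026) is consistent when $\rho_\psi>B$, and its rejection probability tends to zero when $\rho_\psi<B$. The test (6) therefore detects a larger set of alternatives under the same tolerance. For Gaussian residuals, no valid embedded test enlarges this set further.

**Example 4.3** (Example 2.4, continued). Take $B=1/11\approx0.091$, the tolerance in Example 3.3 of Thams and Lundborg (2026), and $\tau=s=0.28$. Then $\rho_\psi=\sqrt{a_0b_0}=0.0784$, whereas (5) gives $\rho^*_\psi=0.096832$. The power of their test tends to zero, and that of (6) tends to one.

### 4.2 Using richer embeddings

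Let $\psi'$ be a second embedding and $\bar\psi:=(\psi,\psi')$. Let $d_f:=1-\sigma^2_{\bar\psi}(f)/\sigma^2_\psi(f)$, and define $d_g$ likewise. Thams and Lundborg (2026, Proposition 3.6) show that the insufficiency of $\psi$ is at least $\sqrt{d_fd_g}$. Under $H_0$, the dependence remaining given $\bar\psi$ adds to this amount.

**Proposition 4.4** (Additive benchmark). *Suppose that $H_0$ holds and that the residual covariance given $\bar\psi(Z)$ is positive definite. Then*

$$
\sqrt{R_f^2R_g^2}\ge\sqrt{d_fd_g}+\sqrt{(1-d_f)(1-d_g)}\;\rho^*_{\bar\psi}.
$$

## 5 Discussion

A tolerance on two summaries constrains the residual covariance matrix of all features of the tested variables. Theorem 2.2 gives this constraint in full, and Corollary 2.3 reduces its use in testing to maximizing a concave function of one variable.

For a fixed non-Gaussian law, our bounds are valid, but we do not claim that they are attained. The optimality in Proposition 4.2 concerns tests that see $Z$ only through $\psi(Z)$. The test needs one regression per feature, and we have not studied its finite-sample behaviour. The tolerance itself remains an assumption.

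## Appendix A. Proofs

Write $Q:=\Sigma^{-1}$ and $J:=\operatorname{diag}(I,-I)$. Since

$$
A^{[\theta]}=\tfrac{1+\theta}2A+\tfrac{1-\theta}2JAJ,
$$

the map $A\mapsto A^{[\theta]}$ preserves the semidefinite order and positive definiteness. For positive definite $A,D$ and a matrix $U$ of matching size,

$$
UD^{-1}U^\top\preceq A\iff U^\top A^{-1}U\preceq D,\tag{A.1}
$$

because each side says that $\|A^{-1/2}UD^{-1/2}\|\le1$. We also put
$$
C_t:=\begin{pmatrix}I_2&tI_2\\ tI_2&I_2\end{pmatrix}.
$$

### A.1 Proof of Theorem 2.2

Write a positive definite block matrix as $A=D(I+S)D$ with $D:=(A^{[0]})^{1/2}$. The matrix $S$ has zero diagonal blocks, and its nonzero eigenvalues are plus and minus the nonzero canonical correlations. We have

$$
(I+S)^{-1}=(I-S^2)^{-1}-S(I-S^2)^{-1}.
$$

The first term is block diagonal, and the second has zero diagonal blocks. Hence

$$
\big((A^{-1})^{[\theta]}\big)^{-1}=D(I-S^2)(I-\theta S)^{-1}D=D\,k_\theta(S)(I+\theta S)\,D.\tag{A.2}
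$$

For $A=\Sigma$, the upper right block of $S$ is $T:=\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$. Moreover, $DL=\operatorname{diag}(x,y)$ for the unit vectors $x:=\Sigma_{11}^{1/2}e_1$ and $y:=\Sigma_{22}^{1/2}e_1$. The numbers $x_j,y_j$ are their coordinates along the singular vectors of $T$, so (A.2) gives (2).

**Lemma A.1** (Extension). *For positive definite $\Sigma$ and $r\in[0,1)$,*

$$
\mathcal K_r(\Sigma)=\{L^\top\Gamma L:\ \Gamma\in\mathcal C_r,\ \Gamma\preceq\Sigma\}.
$$

*Every element is obtained from some $\Gamma=UC_rU^\top\preceq\Sigma$, where $U=\operatorname{diag}(U_1,U_2)$ with $U_1\in\mathbb R^{p\times2}$ and $U_2\in\mathbb R^{q\times2}$.*

*Proof.* Let $\Gamma\in\mathcal C_r$ and $\Gamma\preceq\Sigma$. Clearly $L^\top\Gamma L\in\mathcal C_r$. By adding $\epsilon I$ to both matrices and letting $\epsilon\downarrow0$ at the end, we may assume that $\Gamma$ is positive definite. Then $(\Gamma^{-1})^{[\theta]}\succeq Q^{[\theta]}$. In the factorization $\Gamma=D(I+S)D$ we have $\|S\|\le r$. Since $k_\theta(t)$ is nonincreasing in $|t|$, (A.2) yields

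$$
(Q^{[\theta]})^{-1}\succeq D\,k_\theta(S)(I+\theta S)D\succeq k_\theta(r)\,D(I+\theta S)D=k_\theta(r)\Gamma^{[\theta]}.
$$

Multiplying by $L^\top$ and $L$ shows that $L^\top\Gamma L\in\mathcal K_r(\Sigma)$.

For the converse, let $N\in\mathcal K_r(\Sigma)$. We proceed in four steps.

*Step 1: factorization.* Since $|N_{12}|\le r\sqrt{N_{11}N_{22}}$, there are $s_1,s_2\in\mathbb R^2$ with $\|s_i\|^2=N_{ii}$ and $rs_1^\top s_2=N_{12}$. The $2\times4$ matrix $U_0:=\operatorname{diag}(s_1^\top,s_2^\top)$ satisfies $U_0C_{r\theta}U_0^\top=N^{[\theta]}$.

Let $\mathcal U$ be the affine set of matrices $U=\operatorname{diag}(U_1,U_2)$ with $L^\top U=U_0$. For each $U\in\mathcal U$, the matrix $\Gamma=UC_rU^\top$ lies in $\mathcal C_r$ and has $L^\top\Gamma L=N$. By (A.1), it suffices to find $U\in\mathcal U$ with $U^\top QU\preceq C_r^{-1}$.

*Step 2: separation.* Suppose that there is none. Consider the set of symmetric $4\times4$ matrices that dominate $U^\top QU$ for some $U\in\mathcal U$. It is convex, because $U\mapsto U^\top QU$ is convex in the semidefinite order. It is closed, because a bound on $U^\top QU$ bounds $U$. Separating it strictly from $C_r^{-1}$ gives a symmetric $\Omega$ with

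$$
\operatorname{tr}(\Omega C_r^{-1})<\inf_{U\in\mathcal U}\operatorname{tr}(\Omega U^\top QU).\tag{A.3}
$$

The set is stable under adding positive semidefinite matrices, so $\Omega\succeq0$. Adding a small multiple of $I$ to $\Omega$ preserves (A.3), since the right side cannot decrease. We may therefore take $\Omega$ positive definite.

*Step 3: decoupling.* A singular value decomposition of $\Omega_{11}^{-1/2}\Omega_{12}\Omega_{22}^{-1/2}$ gives $\theta_1,\theta_2\in[0,1)$ and two bases $(\mu_1,\mu_2)$ and $(\nu_1,\nu_2)$ of $\mathbb R^2$ with

$$
\Omega_{11}=\sum_j\mu_j\mu_j^\top,\qquad\Omega_{22}=\sum_j\nu_j\nu_j^\top,\qquad\Omega_{12}=\sum_j\theta_j\mu_j\nu_j^\top.
$$

With $w_j:=(\mu_j,\nu_j)\in\mathbb R^4$, every symmetric $A$ satisfies $\operatorname{tr}(\Omega A)=\sum_jw_j^\top A^{[\theta_j]}w_j$. As $U$ is block diagonal,

$$
\operatorname{tr}(\Omega U^\top QU)=\sum_j(Uw_j)^\top Q^{[\theta_j]}(Uw_j).
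$$

Now $Uw_j=(U_1\mu_j,U_2\nu_j)$, and a linear map can be prescribed freely on a basis. As $U$ ranges over $\mathcal U$, the vectors $u_j=Uw_j$ therefore range independently over the solutions of $L^\top u_j=U_0w_j$. The minimum of $u^\top Q^{[\theta]}u$ subject to $L^\top u=z$ is $z^\top H_\theta^{-1}z$. Thus (A.3) becomes

$$
\sum_jw_j^\top(C_r^{-1})^{[\theta_j]}w_j<\sum_jw_j^\top U_0^\top H_{\theta_j}^{-1}U_0w_j.\tag{A.4}
$$

*Step 4: contradiction.* The matrix $(C_r^{-1})^{[\theta]}=C_{-r\theta}/(1-r^2)$ has inverse $k_\theta(r)C_{r\theta}$. By hypothesis,

$$
U_0\,k_\theta(r)C_{r\theta}\,U_0^\top=k_\theta(r)N^{[\theta]}\preceq H_\theta.
$$

So (A.1) gives $U_0^\top H_\theta^{-1}U_0\preceq(C_r^{-1})^{[\theta]}$ for all $\theta\in[0,1]$. This contradicts (A.4). ∎

*Proof of Theorem 2.2.* (i) The law of total covariance gives $\Gamma\preceq\Sigma$, and the hypothesis gives $\Gamma\in\mathcal C_r$. By Lemma A.1, $M\in\mathcal K_r(\Sigma)$. By (2), positive semidefiniteness of $H_\theta-kM^{[\theta]}$ is equivalent to (3) with nonnegative braces.

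(ii) Choose $\Gamma$ for $N$ by Lemma A.1. Let $\psi$ be constant, $Z\sim\mathcal N(0,\Sigma-\Gamma)$, and $W=(X,Y)\mid Z\sim\mathcal N(Z,\Gamma)$. Then $W$ has covariance $\Sigma$, and $M=N$.

The maximal correlation between functions of two jointly Gaussian vectors equals the maximal correlation between their linear functions (Kolmogorov and Rozanov, 1960). Hence all square-integrable $f'(X,Z)$ and $g'(Y,Z)$ satisfy

$$
|\operatorname{Cov}(f',g'\mid Z)|\le r\sqrt{\operatorname{Var}(f'\mid Z)\operatorname{Var}(g'\mid Z)}.\tag{A.5}
$$

Taking expectations and applying the Cauchy–Schwarz inequality gives $\bar\rho_{\rm id}\le r$. ∎

### A.2 Proof of Corollary 2.3

The set $\mathcal K_0(\Sigma)$ is compact and consists of diagonal matrices. We first compute its support function in the directions we need.

**Lemma A.2** (Least favourable covariance). *For $z\in\mathbb R^2$, the function $h(\theta):=z^\top H_\theta z$ is convex, and*

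$$
\max_{N\in\mathcal K_0(\Sigma)}z^\top Nz=\min_{\theta\in[-1,1]}h(\theta).
$$

*Proof.* Convexity follows from $h(\theta)=\sup_u\{2u^\top Lz-u^\top Q^{[\theta]}u\}$, a supremum of affine functions. Since $H_{-\theta}=JH_\theta J$, each $N\in\mathcal K_0(\Sigma)$ satisfies $N\preceq H_\theta$ on all of $[-1,1]$. So the left side is at most the right.

Let $\theta$ minimize $h$. Put $(u_1,u_2):=(Q^{[\theta]})^{-1}Lz\in\mathbb R^p\times\mathbb R^q$ and $\kappa:=u_1^\top Q_{12}u_2$. Then $h'(\theta)=-2\kappa$. Thus $\kappa=0$ if $|\theta|<1$, while $\theta\kappa\ge0$ if $|\theta|=1$. In both cases $\theta\kappa=|\kappa|$.

Let $\omega_i:=u_i^\top Q_{ii}u_i+|\kappa|$. Multiplying the $i$th block of $Q^{[\theta]}u=Lz$ by $u_i^\top$ gives $u_i^\top(Lz)_i=\omega_i$, so $h(\theta)=\omega_1+\omega_2$. With $U:=\operatorname{diag}(u_1,u_2)$,

$$
\operatorname{diag}(\omega_1,\omega_2)-U^\top QU=\begin{pmatrix}|\kappa|&-\kappa\\-\kappa&|\kappa|\end{pmatrix}\succeq0.
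$$

By (A.1), $\Gamma:=\operatorname{diag}(u_1u_1^\top/\omega_1,\,u_2u_2^\top/\omega_2)\preceq\Sigma$. If $\omega_i=0$, then $u_i=0$; in that case we omit this column of $U$ and set the block to zero. Lemma A.1 gives $N:=L^\top\Gamma L\in\mathcal K_0(\Sigma)$, and $z^\top Nz=\omega_1+\omega_2=h(\theta)$. ∎

*Proof of Corollary 2.3.* For $t>0$, take $z=(t^{1/2},-t^{-1/2})$ and put

$$
\ell(t,\theta):=\tfrac12\big(t+t^{-1}-z^\top H_\theta z\big)=c_\theta+\tfrac12(ta_\theta+b_\theta/t).
$$

This function is continuous, convex in $t$, and concave in $\theta$ by Lemma A.2. Hence $\Psi=\inf_t\ell(t,\cdot)$ is concave. We now use $\sqrt{ab}=\inf_t(ta+b/t)/2$, then Lemma A.2, and then the minimax theorem for convex–concave functions with one compact domain (Sion, 1958):

$$
\begin{aligned}
\min_{N\in\mathcal K_0(\Sigma)}\sqrt{(1-N_{11})(1-N_{22})}
&=\inf_{t>0}\ \min_{N\in\mathcal K_0(\Sigma)}\tfrac12\big(t+t^{-1}-z^\top Nz\big)\\
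&=\inf_{t>0}\max_\theta\ell(t,\theta)=\max_\theta\Psi(\theta)=\rho^*_\psi.
\end{aligned}\tag{A.6}
$$

With Theorem 2.2, this proves (ii) and the upper bound in (i). The lower bound follows from $\Psi(\pm1)=\pm\rho^\pm_\psi$ and $\Psi(0)=\sqrt{a_0b_0}$. Under $H_0$, the off-diagonal entry of $L^\top\Sigma L-M$ gives $\rho_\psi=|\lambda|\sqrt{R_f^2R_g^2}$, and the bound on $\lambda$ follows.

For (iii), write

$$
\Psi(\theta)=c_\theta+(1-\theta^2)\Big(\sum_j\frac{\tau_j^2x_j^2}{1-\theta^2\tau_j^2}\Big)^{1/2}\Big(\sum_j\frac{\tau_j^2y_j^2}{1-\theta^2\tau_j^2}\Big)^{1/2}.\tag{A.7}
$$

If one of the sums vanishes, then $\Psi\equiv0$ and both statements in (iii) are false. Otherwise $\Psi$ is smooth. By concavity, its maximum exceeds $\Psi(1)=\rho_\psi$ exactly when $\Psi'(1)<0$. Differentiating (A.7) shows that $\Psi'(1)$ is the left side of the criterion minus its right side. ∎

### A.3 Proof of Theorem 3.1

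*Proof.* Consider a completion with $\bar\rho_{\rm id}\le r$, and put $\Gamma(V):=\mathbb E[\operatorname{Cov}(W\mid Z)\mid V]$. Then $\Gamma(V)\preceq\Sigma(V)$. Applying $\bar\rho_{\rm id}\le r$ to $1_E(V)u^\top F$ and $1_E(V)w^\top G$ for every measurable set $E$ gives

$$
2u^\top\Gamma_{12}(V)w\le r\{u^\top\Gamma_{11}(V)u+w^\top\Gamma_{22}(V)w\}\quad\text{a.s.}
$$

Letting $u,w$ range over rational vectors shows that $\Gamma(V)\in\mathcal C_r$ almost surely. By Lemma A.1, $N(V):=L^\top\Gamma(V)L$ lies in $\mathcal K_r(\Sigma(V))$. Its expectation is $M$, which proves the first inclusion.

Now start from a measurable $N(V)\in\mathcal K_r(\Sigma(V))$. By Lemma A.1, the matrices $\Gamma\in\mathcal C_r$ with $\Gamma\preceq\Sigma(V)$ and $L^\top\Gamma L=N(V)$ form a nonempty compact convex set. Let $\Gamma(V)$ be its element of least Frobenius norm. This is a semialgebraic, hence Borel, function of $(\Sigma(V),N(V))$. Its expectation lies in the closed convex cone $\mathcal C_r$ and is dominated by $\Sigma$. Lemma A.1 gives the second inclusion.

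In the Gaussian case, let $Z:=(V,\zeta)$, let $\psi$ be the first coordinate, and draw

$$
\zeta\mid V\sim\mathcal N\big(\mathbb E[W\mid V],\,\Sigma(V)-\Gamma(V)\big),\qquad W\mid Z\sim\mathcal N(\zeta,\Gamma(V)).
$$

This is a completion with $M=\mathbb E[N(V)]$. It satisfies (A.5), so $\bar\rho_{\rm id}\le r$. If $\Sigma(V)$ is constant, constant functions $N$ give the final claim. ∎

### A.4 Proof of Theorem 3.2

We need a bounded substitute for a correlated Gaussian pair. The proof uses the standard passage from a Lipschitz contraction to a spectral bound (see Ollivier, 2009).

**Lemma A.3** (Truncation). *Let $(\xi_1,\xi_2)$ have the law $\mathcal N(0,C_r)$ conditioned on $\|\xi_1\|\le K$ and $\|\xi_2\|\le K$. The maximal correlation of $\xi_1$ and $\xi_2$ is at most $r$.*

*Proof.* By symmetry, $\mathsf Ph(w):=\mathbb E[h(\xi_1)\mid\xi_2=w]$ defines a self-adjoint operator on $L^2$ of the common marginal. The conditional law of $\xi_1$ is $\mathcal N(rw,(1-r^2)I)$ restricted to a ball. For such a restriction to a convex set, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}(h)\le(1-r^2)\operatorname{Lip}(h)^2$.

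The derivative of $\mathsf Ph$ in a unit direction $u$ equals

$$
\frac r{1-r^2}\operatorname{Cov}\big(h(\xi_1),u^\top\xi_1\mid\xi_2=w\big).
$$

By the Cauchy–Schwarz inequality, $\operatorname{Lip}(\mathsf Ph)\le r\operatorname{Lip}(h)$. For centred Lipschitz $h$ with $\|h\|_2=1$, the spectral theorem and Jensen's inequality now give

$$
\|\mathsf Ph\|_2^j\le\|\mathsf P^jh\|_2\le2Kr^j\operatorname{Lip}(h).
$$

Letting $j\to\infty$ yields $\|\mathsf Ph\|_2\le r$. Lipschitz functions are dense in $L^2$, so the claim follows. ∎

*Proof of Theorem 3.2.* We have $\mathcal I_r\subseteq\mathcal K_r(\Sigma)$, and the latter set is compact. It therefore suffices to show that the distance from each fixed $N\in\mathcal K_r(\Sigma)$ to $\mathcal I_r$ tends to zero.

Fix $\delta\in(0,1)$. Rescaling the matrix from Lemma A.1 gives $\Gamma=UC_rU^\top\preceq(1-\delta)\Sigma$ with $L^\top\Gamma L=(1-\delta)N$.

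*Step 1: splitting the Gaussian limit.* Let $O$ be the multinomial table counting the $m$ token pairs. Let $\mathbb T$ be the space of real tables with total zero, of dimension $d=|\mathcal A||\mathcal B|-1$. On tables of a given total, we use all cells but one as coordinates. The Gaussian limit $\Xi$ of $(O-m\pi)/\sqrt m$ has a positive density $\varphi$ on $\mathbb T$.

For a table $t$, put $\Phi t:=\sum_{a,b}t(a,b)(F_0(a),G_0(b))$. Then $W=m^{-1/2}\Phi O$ and $\operatorname{Cov}(\Phi\Xi)=\Sigma$. Gaussian regression gives $\Xi=\Lambda\Phi\Xi+\Xi'$, where $\Lambda$ maps into $\mathbb T$, $\Phi\Lambda=I$, and $\Xi'$ is independent of $\Phi\Xi$.

Draw $\xi=(\xi_1,\xi_2)\sim\mathcal N(0,C_r)$, $\zeta\sim\mathcal N(0,\Sigma-\Gamma)$ and $\Xi'$ independently, and define

$$
\Xi_0:=\Lambda\zeta+\Xi',\qquad\Xi_1:=\Lambda(U_1\xi_1,0),\qquad\Xi_2:=\Lambda(0,U_2\xi_2).
$$

Their sum has the law of $\Xi$. Since $\operatorname{Cov}(\Xi_0)\succeq\delta\operatorname{Cov}(\Xi)$, the variable $\Xi_0$ has a Lipschitz density $\varphi_0$.

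The second block of $\Phi\Xi_1$ vanishes, and $G_0$ together with the constants spans all functions on $\mathcal B$. Hence $\Xi_1$ has zero $\mathcal B$-margin. Likewise, $\Xi_2$ has zero $\mathcal A$-margin.

*Step 2: rounding.* Let $O_0$ be the integer table of total $m$ obtained by rounding down the $d$ coordinates of $m\pi+\sqrt m\,\Xi_0$. Let $D_1$ be an integer table with zero $\mathcal B$-margin nearest to $\sqrt m\,\Xi_1$. Let $D_2$ be one with zero $\mathcal A$-margin nearest to $\sqrt m\,\Xi_2$. The integer tables form a lattice of full rank in each of these subspaces, so all rounding errors are bounded by a constant.

Put $O':=O_0+D_1+D_2$. For an integer table $o$ of total $m$, write $t=(o-m\pi)/\sqrt m$. Given $\xi$, the event $O'=o$ confines $\Xi_0$ to a cube of side $m^{-1/2}$ within distance $O(m^{-1/2})$ of $t-\Xi_1-\Xi_2$. Therefore

$$
m^{d/2}P(O'=o)-\varphi(t)=m^{d/2}P(O'=o)-\mathbb E\,\varphi_0(t-\Xi_1-\Xi_2)\to0
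$$

uniformly in $o$. By Stirling's formula, also $m^{d/2}P(O=o)-\varphi(t)\to0$, uniformly for $t$ in compact sets.

Fix $K$ and let $E:=\{\|\Xi_0\|\le K,\ \|\xi_1\|\le K,\ \|\xi_2\|\le K\}$. On $E$, the table $(O'-m\pi)/\sqrt m$ stays in a fixed compact set, where $\varphi$ is bounded away from zero. Thus there are positive $\epsilon_m\to0$ with $P(O'=o,E)\le(1+\epsilon_m)P(O=o)$ for all $o$ and all large $m$. Consequently,

$$
\operatorname{Law}(O)=\beta_m\operatorname{Law}(O'\mid E)+(1-\beta_m)\Pi_m,\qquad\beta_m:=\frac{P(E)}{1+\epsilon_m},\tag{A.8}
$$

for some distribution $\Pi_m$ on count tables.

*Step 3: constructing the sequences.* With probability $1-\beta_m$, draw a table from $\Pi_m$, arrange its pairs in uniformly random order, and set $Z:=(0,X,Y)$.

With probability $\beta_m$, draw $(\Xi_0,\xi)$ conditionally on $E$. Split $O_0=O_1+O_2$, where $O_1:=\lfloor O_0/2\rfloor$ entrywise. Since $\pi>0$, both $O_1+D_1$ and $O_2+D_2$ are nonnegative for large $m$. List the token pairs in two segments.

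- The first contains the pairs counted by $O_1+D_1$, sorted by $Y$-token and then by $X$-token. Its $Y$-string depends only on $O_0$, because $D_1$ has zero $\mathcal B$-margin.
- The second contains the pairs counted by $O_2+D_2$, sorted by $X$-token and then by $Y$-token. Its $X$-string depends only on $O_0$.

Apply an independent uniform permutation $\varsigma$ to the $m$ positions, and set $Z:=(1,O_0,\varsigma)$.

The resulting sequence of pairs is exchangeable, and by (A.8) its count table is multinomial. The pairs are therefore independent with law $\pi$, and we have a completion.

*Step 4: its sensitivity parameters.* When $Z=(0,X,Y)$, all conditional variances vanish. When $Z=(1,O_0,\varsigma)$, the sequence $X$ is a function of $(Z,\xi_1)$, and $Y$ is a function of $(Z,\xi_2)$. Since $E$ is a product event, the law of $\xi$ given such a $Z$ is that of Lemma A.3. Hence (A.5) holds, and $\bar\rho_{\rm id}\le r$.

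In the latter case, $W-m^{-1/2}\Phi O_0$ differs from $U\xi$ by at most a constant times $m^{-1/2}$. It follows that

$$
\mathbb E[\operatorname{Cov}(W\mid Z)]\to P(E)\,U\operatorname{Cov}(\xi\mid E)U^\top\qquad(m\to\infty).
$$

The right side tends to $\Gamma$ as $K\to\infty$, and $L^\top\Gamma L\to N$ as $\delta\to0$. So the distance from $N$ to $\mathcal I_r$ tends to zero. The last assertion of the theorem follows from (A.6). ∎

### A.5 Proof of Proposition 4.2

*Proof.* We first establish the smoothness of $\rho^*$. Let $T,x,y$ be as in Appendix A.1, with $x$ and $y$ normalized to unit length. The two sums in (A.7) are

$$
x^\top T(I-\theta^2T^\top T)^{-1}T^\top x\quad\text{and}\quad y^\top T^\top(I-\theta^2TT^\top)^{-1}Ty,
$$

and $c_\theta=\theta x^\top T(I-T^\top T)(I-\theta^2T^\top T)^{-1}y$. Since $\|T\|<1$, these expressions are analytic in $(\theta,\Sigma)$ near every point with $|\theta|\le1$ and $\Sigma$ positive definite. In particular, $\rho^*$ is continuous.

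If $\rho^*(\Sigma)>0$, both sums are positive, so $\Psi$ is analytic as well. Its maximizer in $\theta$ is then unique. Otherwise, concavity and analyticity would make $\Psi$ constant, and $\Psi(1)=-\Psi(-1)$ would force $\rho^*(\Sigma)=0$. The unique maximizer depends continuously on $\Sigma$. By the envelope theorem (Danskin, 1967), $\rho^*$ is continuously differentiable there, with gradient $\nabla_\Sigma\Psi$ evaluated at the maximizer.

(i) Under Assumption 4.1, the expansions of Thams and Lundborg (2026, Appendix A.3), which do not use $H_0$, apply to each pair of features. They give

$$
\hat\Sigma=\frac1n\sum_i\varepsilon_i\varepsilon_i^\top+o_P(n^{-1/2}),\qquad\frac1n\sum_i\|\hat\varepsilon_i-\varepsilon_i\|^4=o_P(1).
$$

Thus $\rho^*(\hat\Sigma)\to\rho^*_\psi$ in probability. Rejection requires $\rho^*(\hat\Sigma)>B$, which settles the case $\rho^*_\psi<B$.

If $\rho^*_\psi\ge B>0$, the delta method gives $\sqrt n\{\rho^*(\hat\Sigma)-\rho^*_\psi\}\to\mathcal N(0,v^2)$ in distribution. By Hölder's inequality, the empirical moments of $\hat\varepsilon_i$ up to order four converge to the moments of $\varepsilon_1$. Continuity of the gradient then gives $\hat v\to v$ in probability. The other two limits follow, and Corollary 2.3(i) gives validity.

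(ii) By (A.6) and Theorem 3.1, the law of $(X,Y,V)$ has a completion that satisfies $H_0$ with $\sqrt{R_f^2R_g^2}=\rho^*_\psi\le B$. For every $n$, a test based on the embedded data has the same rejection probability under this completion as under the true distribution. ∎

### A.6 Proof of Proposition 4.4

*Proof.* Let $\bar R_f^2$ and $\bar R_g^2$ be the partial $R^2$ values for $\bar\psi$. The definitions give $R_f^2=d_f+(1-d_f)\bar R_f^2$, and likewise for $g$. By the Cauchy–Schwarz inequality,

$$
\sqrt{R_f^2R_g^2}\ge\sqrt{d_fd_g}+\sqrt{(1-d_f)(1-d_g)}\sqrt{\bar R_f^2\bar R_g^2}.
$$

Now apply Corollary 2.3(i) to $\bar\psi$. ∎
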